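# Block CUR Against the Best Blocks: A Sharp Approximation Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Many data matrices can be acquired only in predefined blocks of columns, such as the scenes of a video or the nodes of a cluster. Existing guarantees for Block CUR decomposition compare the output with a truncated SVD. They do not say whether far fewer blocks would have sufficed. We determine how close a polynomial-time algorithm can come to the smallest possible number of blocks, with no assumption on the matrix or the partition.

Suppose that blocks have at most $s$ columns. Let $g_\delta$ be the number of blocks needed to reach Frobenius error $\eta$ on the hardest matrix within distance $\delta\eta$ of the input, and put $\kappa=\min\{s,\delta^{-2}\}$. Allow the error to exceed $\eta$ by any fixed factor. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, for all $\kappa$ above a constant the best achievable ratio to $g_\delta$ is
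$$\Theta\left(\kappa\,\frac{\log s}{\log\kappa}\right).$$
Against the exact optimum the ratio is thus $\Theta(s)$, which is attained by ignoring the blocks. Any small fixed backward error $\delta$ lowers it exponentially, to $\Theta(\log s)$. For fixed $\delta$, we also give a semidefinite program that determines the number of blocks a matrix needs, up to a factor $O(\log s)$ and a constant factor in the error.

## 1 Introduction

A CUR decomposition approximates a matrix $A\in\mathbb R^{m\times n}$ by a product $CUR$, where $C$ consists of columns of $A$ and $R$ consists of rows [2]. When columns can be chosen one at a time, the SVD tells us how many are needed. No $k$ columns beat the best rank-$k$ approximation $A_k$, and $O(k/\varepsilon)$ columns come within a factor $1+\varepsilon$ of it [3, 4].

Oswal, Jain, Xu and Eriksson [1] introduced the version in which columns come in predefined blocks. Both of their applications pay for each block.

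**Biometric data.** Rows are viewers and blocks are scenes. One wants to show few scenes and predict the response to the rest. The choice is made from noisy recordings of a pilot audience, so it should survive a small change in the data.

**Distributed storage.** A block is the set of columns held by one node. The cost is the number of nodes contacted.

The analysis in [1] bounds the number of blocks in terms of $k$ and a block stable rank. For blocks, however, the SVD no longer identifies the optimum. Matrices with the same singular values may need $k/s$ blocks or $k$ blocks, and a single block may suffice even when the block stable rank is 1. The applications ask how few blocks the given matrix needs, and whether they can be found.

**Main contributions.** We answer the computational question up to constant factors (Theorem 2).

The first half of the answer is negative. One can select individual columns and then fetch the blocks that contain them, which loses a factor $O(s)$. We show that no efficient algorithm does better in the worst case.

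The second half is that this obstruction depends on fragile solutions. We give a deterministic algorithm whose number of blocks is within $O(\log s)$ of the optimum for a nearby matrix (Theorem 3). This is a guarantee of backward-error type. Its dependence on the size of the perturbation is optimal over the whole range between $\log s$ and $s$.

We also identify a convex quantity that governs the number of blocks from above and below (Theorem 4), and we show how to select blocks that remain accurate on unseen rows (Corollary 1).

## 2 Setup and background

### 2.1 Notation

The $n$ column indices are partitioned into $G$ nonempty blocks of size at most $s$. As in [1], $M^{(i)}$ is the $i$-th block of columns of $M$, and $X_{(i)}$ is the corresponding block of rows of $X$. We write $\|\cdot\|_F$ and $\|\cdot\|_2$ for the Frobenius and spectral norms, and $\langle\cdot,\cdot\rangle$ for the trace inner product. For real $w\ge0$, let
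$$\operatorname{tail}_w(M)=\|M-M_{\lfloor w\rfloor}\|_F .$$

For $S\subseteq[G]$, the residual $\operatorname{res}(M,S)$ is the projection of $M$ onto the orthogonal complement of the span of its blocks in $S$. Its Frobenius norm is $\operatorname{err}(M,S)$. A matrix $X\in\mathbb R^{n\times n}$ is *supported on $S$* if $X_{(i)}=0$ for all $i\notin S$. Then
$$\operatorname{err}(M,S)=\min\{\|M-MX\|_F: X\text{ is supported on }S\}.$$
Residuals compose: $\operatorname{res}(\operatorname{res}(M,S),S')=\operatorname{res}(M,S\cup S')$.

We call $M$ a *contraction of $A$* if $M=TA$ with $\|T\|_2\le1$. In that case $\|M-MX\|_F\le\|A-AX\|_F$ for every $X$.

### 2.2 The block selection problem and other related work

We use the following result on individual columns.

**Theorem 1** (Guruswami and Sinop [3, Theorem 1.1]). *Given $M$ and positive integers $k\le r$, a deterministic polynomial-time algorithm finds a matrix $C$ of at most $r$ columns of $M$ such that*
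$$\|M-CC^\dagger M\|_F^2\le\frac{r+1}{r+1-k}\,\|M-M_k\|_F^2 .$$

If $g$ blocks reach error $\eta$, then $\operatorname{tail}_{gs}(A)\le\eta$. For any fixed $\lambda>1$, Theorem 1 therefore reaches error $\lambda\eta$ with $O(gs)$ blocks. For zero error the problem is a submodular cover problem, with ratio $1+\ln s$ [9]. The Frobenius objective lacks this submodularity.

Greedy selection has been compared with the best subset under bounds on singular values [5, 6, 7]. For column selection, Altschuler et al. [5] capture a $1-\varepsilon$ fraction of the optimal mass, which is an additive guarantee on the residual. Recent work on blocks [8] studies the volume objective. It shows that greedy pivoting can be far from optimal and gives guarantees when unions of blocks are well conditioned.

Sparse regression is hard even when many extra variables are allowed [10]. A loss linear in the restricted condition number is achievable [11], and is essentially necessary under a small-set expansion hypothesis [12]. These results do not determine the dependence on the block size.

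Several of our tools come from earlier work.

- Lemma 2 is a block form of the usual correlation argument for greedy approximation [6, 20].
- The link between robustness and regularization is known for regression [13].
- Corollary 1 uses matrix multiplicative weights [19].
- The reduction follows the outline of the set cover reduction of Lund and Yannakakis [14]. It uses the randomized colorings of Feige, Halldórsson, Kortsarz and Srinivasan [15], and the edge subsampling of Trevisan [17] as sharpened by Lee and Manurangsi [18].

The main new ingredients are a quadratic bound on greedy progress for a matrix with clipped singular values, and a gadget of low-degree polynomials that shows the resulting rate is optimal.

## 3 The clipped greedy algorithm

We begin with the benchmark.

**Definition 1.** Let $\eta>0$ and $\delta\in[0,1]$. A matrix $B$ is a *$\delta\eta$-perturbation* of $A$ if $\|B-A\|_F\le\delta\eta$, where $A$ may first be padded with zero rows. The **block number** $g_\delta(A,\eta)$ is the least $g$ such that every such $B$ has a set $S$ with $|S|\le g$ and $\operatorname{err}(B,S)\le\eta$.

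Thus $g_0$ is the exact optimum. For $\delta>0$, the set $S$ may depend on $B$ and may be found by exhaustive search. The perturbation is measured against the target error $\eta$, which can be far smaller than $\|A\|_F$. In the biometric application, the extra rows are additional viewers.

### 3.1 Algorithm details

Given $M$, let $P_i$ be the orthogonal projector onto the range of $M^{(i)}$. The *gain* of $M$ is
$$\gamma(M)=\max_i\|P_iM\|_F^2 .$$
The routine $\mathrm{Greedy}(M,\zeta)$ repeats the following while $\|M\|_F>\zeta$: select a block $i$ attaining this maximum, and replace $M$ by $(I-P_i)M$. Each step lowers $\|M\|_F^2$ by exactly $\gamma(M)$. The routine returns the selected blocks.

> **Algorithm 1: Clipped greedy block selection**
>
> **Input:** $A$, its partition, $\eta>0$, $\delta\in(0,1]$.
> **Output:** $S$ with $\operatorname{err}(A,S)\le\eta$.
>
> Set $t=6\eta$, $h=2/\delta$ and $S=\emptyset$. Let $w$ be the least integer with $\operatorname{tail}_w(A)\le t$.
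>
> 1. *Rank reduction.* If $w>0$, repeat $J=\lceil\log s/\log h\rceil$ times: put
> $$F=\operatorname{res}(A,S),\qquad \Lambda=ht^2/w,\qquad M=(I+FF^T/\Lambda)^{-1/2}F,$$
> add $\mathrm{Greedy}(M,t/\sqrt2)$ to $S$, and replace $w$ by $w/h$.
> 2. *Column selection.* If $w\ge1$, apply Theorem 1 to $\operatorname{res}(A,S)$ with $k=\lfloor w\rfloor$ and $r=2k$. Add the blocks containing the chosen columns to $S$.
> 3. *Refinement.* Add $\mathrm{Greedy}(\operatorname{res}(A,S),\eta)$ to $S$.

Step 1 clips the singular values of the residual at $\sqrt\Lambda$. This removes all dependence on $\|A\|_F/\eta$.

The algorithm needs only Gram matrices. With $K=F^TF$ we have $M^TM=\Lambda K(K+\Lambda I)^{-1}$, and Gram matrices of residuals are Schur complements. The initial SVD can be avoided by trying every $w\in\{0,\dots,n\}$ and keeping the smallest output. The algorithm therefore runs in polynomial time in exact rational arithmetic.

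### 3.2 Theoretical results and discussion

Fix $s$, $\delta$ and $\lambda>1$. An algorithm *has ratio $f$* if, for every rational input $(A,\eta)$ with blocks of size at most $s$, it returns with probability at least $2/3$ a set $S$ satisfying
$$\operatorname{err}(A,S)\le\lambda\eta,\qquad |S|\le f\cdot g_\delta(A,\eta).$$
Our main result identifies the optimal ratio.

**Theorem 2.** *For every $\lambda>1$ there are positive constants $c_\lambda,C_\lambda,\kappa_\lambda$ with the following property. Fix $s$ and $\delta\in[0,1]$ such that $\kappa=\min\{s,\delta^{-2}\}\ge\kappa_\lambda$, where $\kappa=s$ if $\delta=0$.*

*(a) A deterministic polynomial-time algorithm has ratio $C_\lambda\,\kappa\log s/\log\kappa$.*

*(b) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm has ratio $c_\lambda\,\kappa\log s/\log\kappa$.*

For $\delta>0$, Algorithm 1 needs no slack in the error.

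**Theorem 3.** *For every $A$, every partition, every $\eta>0$ and every $\delta\in(0,1]$, Algorithm 1 returns $S$ with $\operatorname{err}(A,S)\le\eta$ and*
$$|S|=O\left(\frac1{\delta^2}\left(1+\frac{\log s}{\log(2/\delta)}\right)\right)g_\delta(A,\eta).$$
*The implied constant is absolute.*

Table 1 compares these results with selection by individual columns.

**Table 1.** Ratio to $g_\delta(A,\eta)$ at error $2\eta$.

| Perturbation | Individual columns [3] | Optimal ratio |
|---|---|---|
| $0\le\delta\le s^{-1/2}$ | $O(s)$ | $\Theta(s)$ |
| $\delta=s^{-a}$, fixed $0<a<1/2$ | $O(s)$ | $\Theta(s^{2a})$ |
| $\delta=1/\log s$ | $O(s)$ | $\Theta(\log^3s/\log\log s)$ |
| small constant $\delta$ | $O(s)$ | $\Theta(\log s)$ |

**Block CUR.** Suppose the rows are also partitioned, possibly into single rows. Run Algorithm 1 on $A$ and on $A^T$ to obtain $C$ and $R$, and set $U=C^\dagger AR^\dagger$. Then
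$$\|A-CUR\|_F^2\le\|A-CC^\dagger A\|_F^2+\|A-AR^\dagger R\|_F^2\le2\eta^2 .$$
Conversely, $\|A-CUR\|_F\ge\|A-CC^\dagger A\|_F$ for all $U$ and $R$. Hence Theorem 2(b) applies to every Block CUR algorithm, however many rows it uses.

**Dependence on the partition.** For $X\in\mathbb R^{n\times n}$, let $\tau(X)=\sum_i\|X_{(i)}\|_2^2$. For $\delta\in(0,1]$, define
$$\rho_\delta(A,\eta)=\min\{\tau(X):\ \|A-AX\|_F\le\eta,\ \ \|I-X\|_2\le2/\delta\}.$$
This is a semidefinite program.

**Theorem 4.** *(a) Suppose $\|A-AX\|_F\le(1-\varepsilon)\eta$ for some $X$ and some $\varepsilon\in(0,1)$. Then Algorithm 1 with $\delta=1$ selects at most*
$$1+\tau(X)\big(12\lceil\log_2s\rceil+8+18/\varepsilon\big)$$
*blocks.*

*(b) With $\rho=\rho_\delta(A,\eta)$,*
$$g_\delta(A,\eta)\ge\frac{\delta^2}{12}\,\rho\qquad\text{and}\qquad g_{\delta/4}(A,4\eta)\le1+O(\rho\log 2s).$$

Both bounds in (b) concern the same ball of radius $\delta\eta$ around $A$. So $\rho$ plays the part for blocks that numerical rank plays for columns.

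The block stable rank $\alpha_A$ of [1] corresponds to one choice of $X$. If $X$ projects onto the top $k$ right singular vectors, then $\tau(X)\le k/\alpha_A$. This choice can be poor. Take $A=[I_k,I_k]$, with the first copy as one block and the other columns as single blocks. Then $k/\alpha_A=k$, whereas $\rho\le2$.

**Unseen rows.** Algorithm 1 reads all of $A$. When $A$ records a pilot audience, the selected blocks must also serve later viewers. The product $BX$ uses only the blocks of $B$ on which $X$ is supported, so the next result addresses this situation.

**Corollary 1.** *Let $\delta\in(0,1]$ and $n\ge2$. With $\lceil n\ln n\rceil$ calls to Algorithm 1 and as many matrix exponentials, one can construct a random matrix $X$ whose number of supporting blocks always obeys the bound of Theorem 3, such that every matrix $B=WA+\Delta$ satisfies*
$$\big(\mathbb E\|B-BX\|_F^2\big)^{1/2}\le\|W\|_2\,\eta+\frac5\delta\|\Delta\|_F .$$

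### 3.3 Proof sketch of main result

We state the lemmas here and give all proofs in the Appendix.

**A random competitor.** Definition 1 allows a different solution for each perturbation. The minimax theorem merges these into one random solution that amplifies noise by a bounded amount.

**Lemma 1.** *Let $\delta\in(0,1]$ and $g=g_\delta(A,\eta)$, and assume $G\ge2g$. There are a number $v\in[1,12/\delta^2]$ and a random matrix $X$, with finitely many values and always supported on at most $g$ blocks, such that*
$$\mathbb E\|A-AX\|_F^2\le\Big(1-\frac{\delta^2v}{12}\Big)\eta^2,\qquad \mathbb E\|y^TX\|_2^2\le v\|y\|_2^2\quad\text{for all }y\in\mathbb R^n.$$
*Its mean $\bar X$ satisfies $\|A-A\bar X\|_F\le(1-\delta^2v/24)\eta$, $\ \|I-\bar X\|_2\le2/\delta$ and $\tau(\bar X)\le gv$.*

**Greedy progress.** The mean alone gives a first bound on the gain.

**Lemma 2.** *Let $M$ be a contraction of $A$, let $X$ be any matrix, and put $a=\|A-AX\|_F$. If $\|M\|_F>a$, then*
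$$\gamma(M)\,\tau(X)\ge(\|M\|_F-a)^2 .$$
*If $\|M\|_F\le9\eta$ and $a<\eta$, then $\mathrm{Greedy}(M,\eta)$ takes at most $1+18\eta\,\tau(X)/(\eta-a)$ steps.*

Lemma 2 shows only that $O(g/\delta^2)$ blocks halve a large error. The key lemma shows that, after clipping, the same number of blocks divides the squared error by order $1/\delta$. It uses the individual outcomes of $X$ and not just their mean.

**Lemma 3.** *In the setting of Lemma 1, let $t=6\eta$, $h=2/\delta$ and $w>0$. Let $M$ be a contraction of $A$ with $\operatorname{tail}_w(M)\le t$, $\ \|M\|_2^2\le ht^2/w$ and $\|M\|_F^2>t^2/2$. Then*
$$g\,\gamma(M)\ge\frac{\delta^2\|M\|_F^4}{1536\,t^2}.$$

**Undoing the clipping.** A small residual for the clipped matrix means that the true residual is close to low rank.

**Lemma 4.** *Let $\Lambda>0$ and $M=(I+FF^T/\Lambda)^{-1/2}F$. If $\operatorname{err}(M,S)\le\zeta$, then*
$$\operatorname{tail}_{2\zeta^2/\Lambda}\big(\operatorname{res}(F,S)\big)\le\sqrt2\,\zeta .$$

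By Lemmas 3 and 4, each round of Step 1 costs $O(g/\delta^2)$ blocks and divides the bound $w$ on the numerical rank by $2/\delta$. This bound starts at most $gs$. Once it reaches $g$, individual columns are affordable.

**The lower bound.** Theorem 2(b) rests on the following reduction.

**Lemma 5.** *There are absolute constants $d_0,C_1\ge1$ such that the following holds. Fix positive integers $p,L,\lambda$ and put $\theta=10^6\lambda^2p$. A randomized polynomial-time reduction maps instances of an NP-hard promise problem to a rational matrix $A$, a partition, a rational $\eta$ and an integer $N$. The blocks have size at most $2d_0p$ if $L=1$, and at most $(2p)^{C_1L}$ if $L\ge2$. With probability at least $0.9$:*

- *a yes instance gives $g_\delta(A,\eta)\le2N$ for every $\delta\ge0$ with $64\theta\delta^2\le1$;*
- *a no instance gives $\operatorname{err}(A,S)>\lambda\eta$ whenever $|S|\le2pLN$.*

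The columns of $A$ are polynomials of degree at most $L$. A block supplies the multiples of $1+x_j$, or those of $1-x_j$. A matching pair of blocks spans every polynomial of degree below $L$. Any $q$ blocks with no matching pair have a common zero, which keeps the constant polynomial at squared distance at least $\binom{q+L}{L}^{-1}$ from their span.

We let the mass of the matrix decay by a factor $\theta$ per degree. A matching pair then leaves squared error $O(\theta^{-L})$ and amplifies noise energy by $O(\theta)$. Unmatched blocks need $q=\Omega(\theta L)$ to compete. Since the block size is $\theta^{O(L)}$, this gives the ratio $\theta\log s/\log\theta$.

## 4 Conclusion

We determined, up to constant factors, how well the optimal number of blocks in a Block CUR decomposition can be approximated in polynomial time. The loss is linear in the block size against the exact optimum and logarithmic under a small fixed backward error. One formula covers the range between them.

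We have not optimized the constants. Open questions include the sharp dependence on $\lambda-1$ when $\delta<s^{-1/2}$, and whether the lower bound holds assuming only $\mathrm P\ne\mathrm{NP}$.

## References

[1] U. Oswal, S. Jain, K. S. Xu and B. Eriksson. Block CUR: Decomposing matrices using groups of columns. arXiv:1703.06065, 2017.

[2] P. Drineas, M. W. Mahoney and S. Muthukrishnan. Relative-error CUR matrix decompositions. *SIAM J. Matrix Anal. Appl.*, 2008.

[3] V. Guruswami and A. K. Sinop. Optimal column-based low-rank matrix reconstruction. *SODA*, 2012.

[4] C. Boutsidis and D. P. Woodruff. Optimal CUR matrix decompositions. *STOC*, 2014.

[5] J. Altschuler, A. Bhaskara, G. Fu, V. Mirrokni, A. Rostamizadeh and M. Zadimoghaddam. Greedy column subset selection: New bounds and distributed algorithms. *ICML*, 2016.

[6] B. K. Natarajan. Sparse approximate solutions to linear systems. *SIAM J. Comput.*, 1995.

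[7] A. Das and D. Kempe. Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection. *ICML*, 2011.

[8] Block column subset selection: Understanding greedy volume pivoting. arXiv:2612.15880, 2026.

[9] L. A. Wolsey. An analysis of the greedy algorithm for the submodular set covering problem. *Combinatorica*, 1982.

[10] D. Foster, H. Karloff and J. Thaler. Variable selection is hard. *COLT*, 2015.

[11] K. Axiotis and M. Sviridenko. Sparse convex optimization via adaptively regularized hard thresholding. *JMLR*, 2021.

[12] H. Lin, V. Mirrokni and D. P. Woodruff. The condition-number barrier in sparse least squares. arXiv:2608.02588, 2026.

[13] H. Xu, C. Caramanis and S. Mannor. Robust regression and Lasso. *IEEE Trans. Inform. Theory*, 2010.

[14] C. Lund and M. Yannakakis. On the hardness of approximating minimization problems. *J. ACM*, 1994.

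[15] U. Feige, M. M. Halldórsson, G. Kortsarz and A. Srinivasan. Approximating the domatic number. *SIAM J. Comput.*, 32(1), 2002.

[16] R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 1998.

[17] L. Trevisan. Non-approximability results for optimization problems on bounded degree instances. *STOC*, 2001.

[18] E. Lee and P. Manurangsi. Hardness of approximating bounded-degree Max 2-CSP and independent set on $k$-claw-free graphs. arXiv:2309.04099, 2023.

[19] S. Arora and S. Kale. A combinatorial, primal-dual approach to semidefinite programs. *STOC*, 2007.

[20] A. R. Barron, A. Cohen, W. Dahmen and R. A. DeVore. Approximation and learning by greedy algorithms. *Ann. Statist.*, 2008.

## A Supplementary material

### A.1 Proof of Theorems 2 and 3

**Theorem 3.** Step 3 guarantees the error bound. Let $g=g_\delta(A,\eta)$. If $g=0$, then $\|A\|_F\le\eta$ and nothing is selected. If $G<2g$, the size bound is trivial. We may therefore assume $g\ge1$ and use Lemma 1.

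Let $w_0$ be the initial value of $w$. Since $\operatorname{tail}_{gs}(A)\le\eta$, we have $w_0\le gs$. Step 1 maintains the invariant
$$\operatorname{tail}_w(\operatorname{res}(A,S))\le t. \tag{1}$$
It holds initially by the choice of $w_0$. Lemma 4 with $\zeta=t/\sqrt2$ restores it after each round, because $2\zeta^2/\Lambda=w/h$.

At the start of a round, $M$ is a contraction of $A$ with $\|M\|_2^2\le\Lambda$ and $\operatorname{tail}_w(M)\le t$. Greedy steps multiply $M$ on the left by projectors, so they preserve these properties. By Lemma 3, every step except possibly the last raises $\|M\|_F^{-2}$ by at least
$$\frac{\gamma(M)}{\|M\|_F^4}\ge\frac{\delta^2}{1536\,g\,t^2}.$$
Before the last step, $\|M\|_F^{-2}<2/t^2$. So a round selects at most $1+3072g/\delta^2$ blocks.

After Step 1 we have $w\le w_0/s\le g$. Step 2 therefore selects at most $2g$ blocks. By (1) and Theorem 1, it leaves error at most $\sqrt2\,t<9\eta$.

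Finally, apply Lemma 2 with $\bar X$. The number of blocks selected in Step 3 is at most
$$1+\frac{18\eta\, gv}{\delta^2v\eta/24}=1+\frac{432g}{\delta^2}.$$
The total is $O((J+1)g/\delta^2)$. ∎

**Theorem 2(a).** If $\delta^{-2}\le s$, apply Theorem 3, noting that $\log(2/\delta)\ge\frac12\log\kappa$ and $\log s\ge\log\kappa$.

Otherwise $\kappa=s$. Let $k$ be least with $\operatorname{tail}_k(A)\le\eta$, so that $k\le s\,g_\delta(A,\eta)$. If $k=0$, select nothing. If $k\ge1$, Theorem 1 with $r=\lceil k/(1-\lambda^{-2})\rceil$ gives error at most $\lambda\eta$ with at most $r$ blocks. We need not compute $k$, since we can try every value and keep the smallest valid output. ∎

**Theorem 2(b).** Rounding $\lambda$ up only weakens the requirement on the algorithm, so assume it is an integer. Put
$$\kappa_\lambda=\max\{64\cdot10^6\lambda^2,\ 2d_0\},\qquad p=\lfloor\kappa/\kappa_\lambda\rfloor,\qquad L=\max\Big\{1,\Big\lfloor\frac{\log s}{C_1\log\kappa}\Big\rfloor\Big\},$$
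and apply Lemma 5.

We have $64\theta\delta^2\le\kappa\delta^2\le1$. If $L=1$, the block size is at most $2d_0p\le\kappa\le s$. If $L\ge2$, it is at most $\kappa^{C_1L}\le s$. Moreover,
$$pL\ge\frac{1}{4C_1\kappa_\lambda}\cdot\frac{\kappa\log s}{\log\kappa}.$$

Suppose an algorithm has ratio $pL$. Run it on $(A,\eta)$, and accept if its output has at most $2pLN$ blocks and error at most $\lambda\eta$. Yes instances are accepted with probability at least $0.6$, and no instances with probability at most $0.1$. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

### A.2 Proof of Lemma 1

Let $\mathcal Q$ be the convex hull of the matrices $(I-X)(I-X)^T$, where $X$ ranges over matrices supported on at most $g$ blocks. Let $\mathcal D=\{D\succeq0:\operatorname{Tr}D\le\delta^2\eta^2\}$.

For $D\in\mathcal D$, appending the rows of $D^{1/2}$ to $A$ gives a $\delta\eta$-perturbation with Gram matrix $A^TA+D$. Hence
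$$\inf_{Q\in\mathcal Q}\operatorname{Tr}((A^TA+D)Q)\le\eta^2 .$$
Both sets are convex, $\mathcal D$ is compact, and the objective is affine in each argument. The minimax theorem gives
$$\inf_{Q\in\mathcal Q}\big(\operatorname{Tr}(A^TAQ)+\delta^2\eta^2\|Q\|_2\big)\le\eta^2 .$$
Choose $Q=\mathbb E(I-X)(I-X)^T$ with value at most $\eta^2+\delta^2\eta^2/4$. Let $S$ be the random support of $X$, and put $b^2=\|Q\|_2$.

Since $G\ge2g$, some block lies outside $S$ with probability at least $1/2$. For a column $j$ of that block, $Q_{jj}\ge1/2$. Thus $b^2\ge1/2$, and so
$$\mathbb E\|A-AX\|_F^2\le(1-\delta^2b^2/2)\,\eta^2 .$$
In particular $b^2\le2/\delta^2$.

Put $v=(1+b)^2$. Since $b^2\ge1/2$, we have $v\le6b^2$. This gives the range of $v$ and the first inequality. The second follows from $\mathbb E\|y^T(I-X)\|_2^2\le b^2\|y\|_2^2$ and the triangle inequality.

Jensen's inequality gives the bound on $\|A-A\bar X\|_F$, and also $\|I-\bar X\|_2\le b\le2/\delta$. For a unit vector $y$ indexed by block $i$, Cauchy–Schwarz gives
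$$\|y^T\bar X_{(i)}\|_2^2\le\Pr(i\in S)\,\mathbb E\|y^TX_{(i)}\|_2^2\le v\Pr(i\in S).$$
Maximizing over $y$ and summing over $i$ yields $\tau(\bar X)\le gv$. ∎

### A.3 Proof of Lemma 2

Write $u=\|M\|_F$. Since $\|M-MX\|_F\le a$,
$$\begin{aligned}
u^2-ua\le\langle M,MX\rangle&=\sum_i\langle P_iM,\,M^{(i)}X_{(i)}\rangle\\
&\le\sqrt{\gamma(M)}\sum_i\|M^{(i)}\|_F\|X_{(i)}\|_2\le u\sqrt{\gamma(M)\tau(X)} .
\end{aligned}$$
This proves the first claim.

For the second, let $u>u'>\eta$ be the norms before and after a greedy step. Then
$$u-u'\ge\frac{u^2-u'^2}{18\eta}\ge\frac{(u-a)^2}{18\eta\,\tau(X)},\qquad\text{so}\qquad\frac1{u'-a}-\frac1{u-a}\ge\frac1{18\eta\,\tau(X)} .$$
While $u>\eta$, the quantity $1/(u-a)$ lies between $0$ and $1/(\eta-a)$. This bounds the number of steps other than the last. ∎

### A.4 Proof of Lemma 3

Write $\gamma=\gamma(M)$ and $\mu=t^2/w$. Let $\Pi$ project onto the eigenvectors of $MM^T$ with eigenvalue at least $\mu$, and put $H=(I-\Pi)M$. Separating the first $\lfloor w\rfloor$ singular values of $M$ from the rest gives
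$$\|H\|_F^2\le w\mu+t^2=2t^2,\qquad\|M\|_F^2\le(h+1)t^2\le2ht^2. \tag{2}$$

Apply the second inequality of Lemma 1 to each row of each $H^{(i)}$, extended by zeros. This gives $\mathbb E\sum_i\|H^{(i)}X_{(i)}\|_F^2\le2vt^2$. Hence
$$\mathbb E\left[\frac{\|A-AX\|_F^2}{\eta^2}+\frac{\sum_i\|H^{(i)}X_{(i)}\|_F^2}{2vt^2}\right]\le2 .$$
We may therefore fix an outcome $X$, supported on a set $S$ with $|S|\le g$, for which
$$\|M-MX\|_F^2\le2\eta^2,\qquad\sum_{i\in S}\|H^{(i)}X_{(i)}\|_F^2\le4vt^2. \tag{3}$$

For each $i\in S$, choose an orthonormal basis $(q_{ij})_j$ of the range of $M^{(i)}$ consisting of eigenvectors of $P_i\Pi P_i$. Write $M^{(i)}X_{(i)}=\sum_jq_{ij}z_{ij}^T$. By the definition of the gain,
$$\sum_{i,j}\|q_{ij}^TM\|_2^2\le g\gamma. \tag{4}$$
Call $(i,j)$ *inner* if $\|\Pi q_{ij}\|_2^2\ge1/2$, and *outer* otherwise.

There are few inner pairs. Since $MM^T\succeq\mu\Pi$, each contributes at least $\mu/2$ to (4). Their number is therefore at most $2g\gamma/\mu$.

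The outer pairs have small coefficients. For fixed $i$, the vectors $(I-\Pi)q_{ij}$ are mutually orthogonal. Hence
$$\|H^{(i)}X_{(i)}\|_F^2=\sum_j\|(I-\Pi)q_{ij}\|_2^2\,\|z_{ij}\|_2^2,$$
and (3) gives
$$\sum_{\text{outer}}\|z_{ij}\|_2^2\le8vt^2. \tag{5}$$

If $g\gamma\ge\|M\|_F^2/(4h)$, then (2) gives
$$g\gamma\ge\frac{\|M\|_F^4}{8h^2t^2}=\frac{\delta^2\|M\|_F^4}{32t^2},$$
and we are done. Assume from now on that $g\gamma<\|M\|_F^2/(4h)$.

Let $P$ project onto the span of the inner vectors $z_{ij}$ in $\mathbb R^n$, and put $Y=M(I-P)$. Since $\|M\|_2^2\le h\mu$,
$$\|Y\|_F^2\ge\|M\|_F^2-\frac{2g\gamma}{\mu}\,h\mu>\frac{\|M\|_F^2}{2}>9\eta^2 .$$
With (3), this implies $\|M-MX\|_F\le\|Y\|_F/2$. Therefore
$$\langle Y,MX\rangle=\|Y\|_F^2-\langle Y,M-MX\rangle\ge\frac{\|Y\|_F^2}2\ge\frac{\|M\|_F^2}4 .$$

On the other hand, $Yz_{ij}=0$ for inner pairs, and $\|q_{ij}^TY\|_2\le\|q_{ij}^TM\|_2$ for all pairs. By (4), (5) and Cauchy–Schwarz,
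$$\langle Y,MX\rangle=\sum_{\text{outer}}q_{ij}^TYz_{ij}\le\sqrt{g\gamma\cdot8vt^2}.$$
Thus $g\gamma\ge\|M\|_F^4/(128vt^2)$. The bound $v\le12/\delta^2$ finishes the proof. ∎

### A.5 Proof of Lemma 4

Put $T=(I+FF^T/\Lambda)^{-1/2}$, so that $M=TF$ and $MM^T=\Lambda(I-T^2)$. Let $\mathcal W$ be the orthogonal complement of the span of the blocks of $M$ in $S$. Since $T$ is symmetric and invertible, the corresponding complement for $F$ is $T\mathcal W$.

The compression of $I-T^2$ to $\mathcal W$ is positive semidefinite, and its trace is $\operatorname{err}(M,S)^2/\Lambda\le\zeta^2/\Lambda$. Its eigenvectors with eigenvalue at most $1/2$ therefore span a subspace $\mathcal W_0$ of codimension at most $2\zeta^2/\Lambda$ in $\mathcal W$.

Let the columns of $Z$ be an orthonormal basis of $\mathcal W_0$. Then $Z^TT^2Z\succeq I/2$. The projector onto $T\mathcal W_0$ satisfies
$$P_0=TZ(Z^TT^2Z)^{-1}Z^TT\preceq2\,TZZ^TT .$$
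Hence $\|P_0F\|_F^2\le2\|Z^TM\|_F^2\le2\zeta^2$. Finally, $\operatorname{res}(F,S)-P_0F$ has rank at most $\dim\mathcal W-\dim\mathcal W_0\le2\zeta^2/\Lambda$. ∎

### A.6 Proof of Lemma 5

#### A.6.1 A sparse labeling problem with uniform solutions

We use two published results.

- **Gap coloring [15].** For an absolute constant $\gamma_0>0$, it is NP-hard to distinguish 3-colorable 5-regular graphs (yes instances) from 5-regular graphs in which every 3-coloring leaves at least a $\gamma_0$ fraction of the edges monochromatic (no instances).
- **Parallel repetition [16].** If a two-prover game with bounded answer sets has value at most $1-\gamma'$, then its $\ell$-fold repetition has value at most $2^{-\beta\ell}$. Here $\beta\in(0,1]$ depends only on $\gamma'>0$ and the sizes of the answer sets.

A *projection game* consists of a bipartite graph $(V_1,V_2,E)$, label sets $\Sigma_1,\Sigma_2$, and a map $\pi_f:\Sigma_1\to\Sigma_2$ for each edge $f$. A labeling satisfies $f=(u_1,u_2)$ if $\pi_f$ sends the label of $u_1$ to the label of $u_2$. The value is the largest fraction of edges that a labeling satisfies.

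Suppose each vertex $u$ is given a list $\mathcal L(u)$ of labels. Call $f=(u_1,u_2)$ *clean* if both of its lists have size at most $100c$ and $\pi_f(\mathcal L(u_1))\cap\mathcal L(u_2)=\emptyset$, where $c$ is the parameter below.

**Lemma 6.** *There is an absolute constant $d_0$ such that, for each fixed integer $c\ge1$, a randomized polynomial-time reduction maps gap coloring instances to projection games with the following properties. Both sides have $N$ vertices, and degrees are at most $2d_0c$. The label sets depend only on $c$ and have size $(2c)^{O(1)}$. All fibers of each $\pi_f$ have equal size. With probability at least $0.9$, $E$ is nonempty and:*

- *for a yes instance, some random labeling always satisfies every edge and gives each vertex a uniformly distributed label;*
- *for a no instance, for all lists of total size at most $2cN$ and all $E'\subseteq E$ with $|E'|\le2cN$, at least $|E|/2$ edges are clean and outside $E'$.*

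*Proof.* Start with the game whose left vertices are the edges of the input graph and whose right vertices are its vertices. A left label is one of the 6 proper colorings of that edge, and a right label is one of the 3 colors. Incident pairs must agree. In a no instance the value is at most $1-\gamma_0/2$. Let $\beta$ be the corresponding repetition constant.

Put $d_0=\lceil400/\beta\rceil$ and $d=d_0c$. Let $\ell$ be least such that
$$10^\ell\ge d\qquad\text{and}\qquad2^{\beta\ell/2}\ge10e(100c)^2 .$$
Then $\ell=O(\log2c)$ and $c\le6^\ell$.

Repeat the game $\ell$ times. The label sets have sizes $6^\ell$ and $3^\ell$, and all fibers have size $2^\ell$. Left degrees are $2^\ell$ and right degrees are $5^\ell$.

Replace each left vertex by $2^\ell$ copies and each right vertex by $5^\ell$ copies, joining all copies of adjacent vertices. The graph is now $10^\ell$-regular, with the same number $N$ of vertices on each side. The value does not increase, as one sees by choosing a random copy of each vertex.

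Keep each edge independently with probability $d/10^\ell$. Then delete all edges that meet a vertex of degree above $2d$. The remaining edges form $E$.

By Chernoff's bound, at least $0.9dN$ edges are kept, except with probability $e^{-dN/200}$. A kept edge is deleted with probability at most $2e^{-d/3}$. By Markov's inequality, at most $0.1dN$ edges are deleted, except with probability $20e^{-d/3}$. Since $d\ge400$ and $N\ge10$, we have $|E|\ge0.8dN$ with probability at least $0.99$.

For a yes instance, take a proper coloring and permute the three colors uniformly at random, independently in each of the $\ell$ coordinates. The resulting labeling has the required properties.

For a no instance, fix lists of total size at most $2cN$. Call an edge *matched* if both of its lists have size at most $100c$ but it is not clean. Choosing a random label from each nonempty list satisfies a matched edge with probability at least $(100c)^{-2}$. So before sampling, at most a $(100c)^22^{-\beta\ell}$ fraction of the edges are matched.

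A binomial variable of mean at most $\mu$ is at least $x>\mu$ with probability at most $(e\mu/x)^x$. The probability that at least $dN/10$ matched edges are kept is therefore at most
$$\big(10e(100c)^22^{-\beta\ell}\big)^{dN/10}\le2^{-\beta\ell dN/20}\le2^{-20\ell cN}.$$
The lists form a subset of size at most $2cN$ in a set of size at most $2N6^\ell$. There are at most $(e6^\ell/c)^{2cN}\le2^{10\ell cN}$ choices. With probability at least $0.99$, every choice thus has at most $dN/10$ matched edges in $E$.

At most $N/50$ vertices have lists longer than $100c$, and they meet at most $dN/25$ edges of $E$. Also $|E'|\le dN/200$. Altogether we exclude at most $0.145dN\le|E|/2$ edges. ∎

#### A.6.2 Construction of the matrix

Apply Lemma 6 with $c=pL$, and put $q=200c$.

**Hashing the labels.** We need a list $\Psi$ of maps on $\Sigma_2$ with the following property:

$(*)$ On each set of at most $q$ labels, at least $e^{-L}|\Psi|/2$ of the maps are injective.

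If $L=1$, take only the identity map.

If $L\ge2$, use maps into $[z]$, where $z=q^2/L=40000p^2L$. A random map is injective on a given set of at most $q$ labels with probability at least
$$\prod_{i<q}(1-i/z)\ge e^{-q^2/z}=e^{-L}.$$
For independent random maps, Chernoff's bound shows that $(*)$ fails on that set with probability at most $\exp(-e^{-L}|\Psi|/8)$. There are at most $(|\Sigma_2|+1)^q$ sets. So a valid list exists with
$$|\Psi|=\big\lceil8e^L\big(q\ln(|\Sigma_2|+1)+1\big)\big\rceil=O(e^Lc^2).$$
It does not depend on the input graph and can be found by exhaustive search.

**Rows.** The matrix is a direct sum of $D=|E|\,|\Psi|$ gadgets, one for each pair $(f,\psi)\in E\times\Psi$. The rows of a gadget are indexed by the monomials $x^\nu$ of degree $|\nu|\le L$ in the variables $x_j$, $j\in\psi(\Sigma_2)$. We identify a polynomial with its vector of coefficients.

Let $\phi_j$ be the fraction of $\Sigma_2$ that $\psi$ sends to $j$. Because fibers have equal size, $\phi_j$ is also the fraction of $\Sigma_1$ that $\psi\circ\pi_f$ sends to $j$. Define weights
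$$\omega_\nu=\theta^{-|\nu|-1}\,\frac{|\nu|!}{\prod_j\nu_j!}\prod_j\phi_j^{\nu_j}.$$
The multinomial theorem and the recurrence for multinomial coefficients give
$$\sum_{|\nu|=L}\omega_\nu=\theta^{-L-1},\qquad\sum_{j:\nu_j>0}\phi_j\,\omega_{\nu-e_j}=\theta\,\omega_\nu\quad(\nu\ne0). \tag{6}$$
For $i=1,2$, choose positive rationals $r_{i,\nu}$ with
$$\omega_\nu/|\Sigma_i|\le r_{i,\nu}^2\le2\omega_\nu/|\Sigma_i| .$$

**Columns.** For $f=(u_1,u_2)$, the gadget $(f,\psi)$ has the following columns.

- The *target* is the constant polynomial $1$. It forms a block by itself.
- For each $\sigma\in\Sigma_1$ and $|\nu|<L$, the column $r_{1,\nu}\,(1+x_{\psi(\pi_f(\sigma))})\,x^\nu$ belongs to block $(u_1,\sigma)$.
- For each $\sigma\in\Sigma_2$ and $|\nu|<L$, the column $r_{2,\nu}\,(1-x_{\psi(\sigma)})\,x^\nu$ belongs to block $(u_2,\sigma)$.

Choose a rational $\eta$ with
$$4\sqrt{D\theta^{-L}}\le\eta\le5\sqrt{D\theta^{-L}} .$$
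For fixed $p,L,\lambda$, the construction takes polynomial time.

**Block size.** If $L=1$, block $(u,\sigma)$ has one column for each edge at $u$, hence at most $2d_0p$ columns. If $L\ge2$, its size is at most
$$2d_0c\,|\Psi|\binom{z+L}{L}\le O(e^Lp^3L^3)\,\big(e(1+40000p^2)\big)^L\le(2p)^{C_1L}$$
for an absolute constant $C_1$.

**Row norms.** Consider the squared norm of row $\nu$ in a gadget. If $|\nu|<L$, the columns with index $\nu$ contribute at most $4\omega_\nu$. If $\nu\ne0$, the columns with indices $\nu-e_j$ contribute at most $4\theta\omega_\nu$, by (6). The target contributes $1=\theta\omega_0$ to row $0$. Therefore
$$\|\text{row }\nu\|_2^2\le8\theta\omega_\nu\quad(|\nu|<L),\qquad\sum_{|\nu|=L}\|\text{row }\nu\|_2^2\le4\theta^{-L}. \tag{7}$$

#### A.6.3 Yes instances

Draw the random labeling of Lemma 6, and select the block $(u,\sigma)$ whenever $u$ has label $\sigma$. This selects at most $2N$ blocks.

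Every edge is satisfied. In each gadget there is therefore a $j$ such that, for every $|\nu|<L$, the selected columns include $r_{1,\nu}(1+x_j)x^\nu$ and $r_{2,\nu}(1-x_j)x^\nu$. Their combination with coefficients $1/(2r_{1,\nu})$ and $1/(2r_{2,\nu})$ equals $x^\nu$.

Let $Z\in\mathbb R^{n\times m}$ hold these two coefficients in its column indexed by $(f,\psi,\nu)$. Its columns with $|\nu|=L$ are zero. Then $AZ$ is the coordinate projector onto the rows of degree below $L$. The matrix $X=ZA$ is supported on the selected blocks, and (7) gives
$$\|A-AX\|_F^2\le4D\theta^{-L}\le\eta^2/4. \tag{8}$$

Next we bound the amplification of noise. Fix $y\in\mathbb R^n$. For a row index $\iota=(f,\psi,\nu)$ with $|\nu|<L$, let $y_{[\iota]}$ be the restriction of $y$ to the non-target columns of that gadget with index $\nu$. These sets of columns are disjoint for different $\iota$.

Each label is uniform and $r_{i,\nu}^2\ge\omega_\nu/|\Sigma_i|$. The inequality $(a+b)^2\le2a^2+2b^2$ therefore gives
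$$\mathbb E\,(y^TZ)_\iota^2\le\frac{\|y_{[\iota]}\|_2^2}{2\omega_\nu}.$$
Every column of $A$ has at most two nonzero entries. Hence, by (7),
$$\mathbb E\|y^TX\|_2^2\le2\sum_\iota\mathbb E\,(y^TZ)_\iota^2\,\|\text{row }\iota\|_2^2\le8\theta\|y\|_2^2 .$$
It follows that $\mathbb E\|y^T(I-X)\|_2^2\le(1+\sqrt{8\theta})^2\|y\|_2^2\le16\theta\|y\|_2^2$.

Let $B=A+\Delta$ be any $\delta\eta$-perturbation, with $64\theta\delta^2\le1$. Apply the last bound to the rows of $\Delta$ and use (8):
$$\mathbb E\|B-BX\|_F\le\eta/2+4\sqrt\theta\,\delta\eta\le\eta .$$
Some outcome achieves error at most $\eta$. Hence $g_\delta(A,\eta)\le2N$.

#### A.6.4 No instances

Let $|S|\le2cN$. Put $\mathcal L(u)=\{\sigma:(u,\sigma)\in S\}$, and let $E'$ be the set of edges that have a selected target. By Lemma 6, at least $|E|/2$ edges are clean and outside $E'$.

Fix such an edge $f=(u_1,u_2)$. The sets $\pi_f(\mathcal L(u_1))$ and $\mathcal L(u_2)$ are disjoint, and their union has at most $q$ labels. Fix a map $\psi\in\Psi$ that is injective on this union. Define a point $x^*$ by
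$$x^*_j=\begin{cases}-1&j\in\psi(\pi_f(\mathcal L(u_1))),\\ +1&j\in\psi(\mathcal L(u_2)),\\ 0&\text{otherwise.}\end{cases}$$
Every selected polynomial in the gadget $(f,\psi)$ vanishes at $x^*$.

Let $\xi\in\mathbb R^m$ have entries $(x^*)^\nu$ in this gadget and zeros elsewhere. It is orthogonal to every selected column, and its inner product with the target is 1. Its squared norm is the number of monomials of degree at most $L$ in the nonzero coordinates of $x^*$. Thus
$$\|\xi\|_2^2\le\binom{q+L}{L}\le\big(e(1+200p)\big)^L\le(550p)^L .$$
The target therefore has squared distance at least $(550p)^{-L}$ from the selected span.

By $(*)$, this applies to at least $e^{-L}D/4$ targets. Consequently
$$\operatorname{err}(A,S)^2\ge\frac D4(1500p)^{-L}\ge\frac{\eta^2}{100}\Big(\frac{\theta}{1500p}\Big)^L>\lambda^2\eta^2,$$
because $\theta/(1500p)>600\lambda^2$. This completes the proof of Lemma 5. ∎

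### A.7 Proof of Theorem 4

**(a)** Write $\tau=\tau(X)$. If $\tau=0$, then $\|A\|_F<\eta$ and nothing is selected. Assume $\tau>0$.

We first bound the initial value $w_0$ of $w$. Let the columns of $Z$ be the right singular vectors of $X$ with singular value at most $1/2$. At most $4\|X\|_F^2\le4s\tau$ singular vectors are omitted.

All singular values of $Y=(I-X)Z$ are at least $1/2$. The projector $P$ onto the range of $Y$ therefore satisfies $P\preceq4YY^T$, and $\|AP\|_F\le2\|AY\|_F\le2\eta$. Since $A(I-P)$ has rank at most $4s\tau$, we obtain $w_0\le4s\tau$.

The invariant (1) holds as before. Now $h=2$, so each round of Step 1 starts with
$$\|M\|_F^2\le w\Lambda+t^2=3t^2=108\eta^2 .$$
While the round continues, $\|M\|_F>t/\sqrt2>4\eta$, and Lemma 2 gives $\gamma(M)\ge9\eta^2/\tau$. A round thus selects at most $12\tau$ blocks.

Step 2 selects at most $2w_0/s\le8\tau$ blocks. By Lemma 2, Step 3 selects at most $1+18\tau/\varepsilon$. Summing these bounds proves (a).

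**(b)** Let $g=g_\delta(A,\eta)$. If $G<2g$, the feasible matrix $X=I$ gives $\rho\le G<2g$. Otherwise the matrix $\bar X$ of Lemma 1 is feasible, and $\rho\le gv\le12g/\delta^2$. This proves the first inequality.

For the second, let $X$ attain $\rho$. Every $\delta\eta$-perturbation $B$ satisfies
$$\|B-BX\|_F\le\eta+\delta\eta\cdot\frac2\delta=3\eta .$$
Apply (a) to $B$ with target error $4\eta$ and $\varepsilon=1/4$. ∎

### A.8 Proof of Corollary 1

Put $\omega=8n/\delta^2$ and $n'=\lceil n\ln n\rceil$. For $j=1,\dots,n'$, we construct a matrix $X_j$ and set $Q_j=(I-X_j)(I-X_j)^T$.

Let $H_j$ be $\exp(\sum_{l<j}Q_l/\omega)$ divided by its trace, and put
$$D_j=\frac{\delta^2\eta^2}{8}\Big(H_j+\frac In\Big).$$
Form $B_j$ by appending the rows of $D_j^{1/2}$ to $A$. This is a $\delta\eta/2$-perturbation of $A$, so $g_{\delta/2}(B_j,\eta)\le g_\delta(A,\eta)$.

Run Algorithm 1 on $(B_j,\eta,\delta/2)$, and let $X_j$ be a least squares coefficient matrix for the selected blocks. Theorem 3 bounds its support and gives
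$$\|A-AX_j\|_F^2+\operatorname{Tr}(D_jQ_j)\le\eta^2 .$$
Hence $\|A-AX_j\|_F\le\eta$, $\ \operatorname{Tr}(H_jQ_j)\le\omega/n$ and $Q_j\preceq\omega I$.

Use the Golden–Thompson inequality together with $e^Y\preceq I+2Y$, valid for $0\preceq Y\preceq I$. Each round multiplies $\operatorname{Tr}\exp(\sum_lQ_l/\omega)$ by at most $1+2/n$. The initial trace is $n$, so
$$\Big\|\frac1{n'}\sum_jQ_j\Big\|_2\le\omega\Big(\frac{\ln n}{n'}+\frac2n\Big)\le\frac{24}{\delta^2}.$$

Let $X$ be uniform on $X_1,\dots,X_{n'}$. Then $\|WA(I-X)\|_F\le\|W\|_2\,\eta$ always, and $\mathbb E\|\Delta(I-X)\|_F^2\le24\|\Delta\|_F^2/\delta^2$. The triangle inequality completes the proof. ∎
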